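# On the optimality of the Goemans–Williamson ratio for MAX CUT on expanders

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm of Goemans and Williamson approximates MAX CUT within a ratio of $\alpha\simeq 0.87856$. Feige and Schechtman asked whether it helps to first split the input graph along its sparse cuts. There is reason to expect that it does. Optimal hardness results for MAX CUT come from Unique Games, and Unique Games are easy on expanders.

We prove that there is an absolute constant $\gamma>0$ for which the first two statements below hold.

1. Assuming the Unique Games Conjecture, for every $\epsilon>0$ it is NP-hard to approximate MAX CUT within $\alpha+\epsilon$ on regular graphs of spectral gap at least $\gamma$. The degree depends on $\epsilon$, but $\gamma$ does not.
2. Unconditionally, the integrality ratio of the semidefinite program on graphs of spectral gap at least $\gamma$ is $\alpha$. This remains so after adding the triangle constraints, or all valid constraints on any fixed number of vertices.
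3. The constant $\gamma$ cannot be arbitrarily large: on regular graphs of spectral gap at least $0.526$, a randomized polynomial time algorithm achieves a ratio strictly better than $\alpha$.

## 1 The Goemans–Williamson ratio

We view a weighted graph as a symmetric probability distribution on ordered pairs of vertices $(x,y)$. Its maximum cut value is
$$\mathrm{opt}=\max_f\ \mathbb E\,\frac{1-f(x)f(y)}2,$$
where $f$ ranges over functions with values in $[-1,1]$. For a graph without loops the maximum is attained by a $\pm1$ function. Replacing the numbers $f(x)$ by unit vectors gives a semidefinite program, whose value we denote by sdp.

Put $\Gamma(t)=\frac2\pi\arcsin t$. A random hyperplane separates two unit vectors of inner product $-\rho$ with probability $(1+\Gamma(\rho))/2$. Hence rounding by a random hyperplane [13] achieves the ratio
$$\alpha=\min_{-1<\rho\le1}\frac{1+\Gamma(\rho)}{1+\rho},$$
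and the minimum is attained at $\rho^*\simeq0.689$.

This ratio is optimal in several senses. Feige and Schechtman [12] proved that it is the integrality ratio of the program. Khot and Vishnoi [17] extended this to the program with triangle constraints, and Raghavendra and Steurer [23] to all valid constraints on a bounded number of vertices. Khot, Kindler, Mossel and O'Donnell [16], together with Mossel, O'Donnell and Oleszkiewicz [20], proved that improving on $\alpha$ is NP-hard if the Unique Games Conjecture [15] holds. Recent preprints announce a proof of that conjecture [21] and a direct proof of the hardness of MAX CUT [22].

## 2 Research questions

The *spectral gap* of a graph is $1-\lambda_2$, where $\lambda_2$ is the second largest eigenvalue of its random walk. In a graph of gap $\gamma$, every set of at most half the volume has conductance at least $\gamma/2$.

The bad examples for hyperplane rounding in [12] consist of many small pieces joined by connecting gadgets. That paper closes by asking whether finding sparse cuts first can help in finding dense cuts. Such a strategy must eventually deal with graphs that have no sparse cuts, so we study the following.

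**Question.** Is it true that for every $\gamma>0$ there is a $\delta>0$ such that MAX CUT can be approximated within $\alpha+\delta$ on graphs of spectral gap at least $\gamma$?

The analogous statement is true for every fixed bound on the degree [11] (see [7] for recent sharper bounds). It is also true for every fixed bound on the dimension of a vector solution that obeys the triangle constraints [9].

Expansion is known to help as well. MAX CUT can be approximated almost perfectly when $\lambda_2$ is close to 0 [3], and there are improved algorithms for nearly bipartite small set expanders [6]. Most relevant here, Unique Games of value $1-\delta$ are easy once the gap is a large enough multiple of $\delta$ [2]. The reduction of [16] inherits the sparse cuts of the game it starts from. One can add random edges of total weight $\gamma$ to its output, but this only gives hardness within $\alpha+O(\gamma)$, which leaves the question open.

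We show that the answer is negative unless P=NP, assuming the Unique Games Conjecture.

**Theorem 1** *For every $0<\rho<1$ there is a $\gamma=\gamma(\rho)>0$ with the following property. Assume the Unique Games Conjecture. For every $\epsilon>0$ there is a $D$ such that, given a simple $D$-regular graph of spectral gap at least $\gamma$, it is NP-hard to distinguish between*
$$\mathrm{opt}\ge\frac{1+\rho}2-\epsilon\qquad\text{and}\qquad \mathrm{opt}\le\frac{1+\Gamma(\rho)}2+\epsilon .$$

The choice $\rho=\rho^*$ gives hardness within $\alpha+\epsilon$ for every $\epsilon>0$, with a gap that is an absolute constant. The conjecture is used only to supply the input of a reduction, so the result announced in [21] would remove the assumption.

A vector solution *satisfies all valid constraints on $k$ vertices* if the inner products among any $k$ of its vectors are the correlations of some distribution on cuts. The case $k=3$ gives the triangle constraints. The next theorem is unconditional.

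**Theorem 2** *Let $0<\rho<1$ and $\gamma=\gamma(\rho)$. For every $\epsilon>0$ and every $k$ there is a simple regular graph of spectral gap at least $\gamma$ with $\mathrm{opt}\le\frac{1+\Gamma(\rho)}2+\epsilon$, which has a vector solution of value at least $\frac{1+\rho}2-\epsilon$ satisfying all valid constraints on $k$ vertices.*

A large gap does help. The following is a short consequence of an eigenvalue inequality of Buhai, Hua, Steurer and Vári-Kakas [8] and of Zwick's outward rotations [25].

**Theorem 3** *For every $\lambda<(\rho^*)^2\simeq0.4749$ there are a $\delta>0$ and a randomized polynomial time algorithm with expected approximation ratio $\alpha+\delta$ on regular graphs with $\lambda_2\le\lambda$.*

Here is the idea behind Theorem 1. In [16] a vertex of the graph names one vertex of a unique game, and a random walk changes this name very slowly. Our vertices instead carry a labeled 3-regular tree of game vertices, with a pointer to one node. The intended cut reads the labels on a small random cluster around the pointer. The walk moves the pointer at a constant rate, and so it forgets the old game vertices at a constant rate.

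The difficulty is to move the pointer at no cost. On the edges that move it, the intended cut must have correlation $-\rho$, and dishonest cuts must gain nothing over $-\Gamma(\rho)$. We build a connecting gadget that achieves this exactly.

### 2.1 Organization of this paper

Section 3 constructs and analyses the gadget. Section 4 assembles copies of it into an expander and proves Theorems 1 and 2. Section 5 proves Theorem 3. The appendix contains two estimates in Gaussian space and the passage from weighted graphs to regular ones.

### 2.2 Notation and conventions

In Sections 3 and 4 and in the appendix, $\rho$ is fixed, and $c,C$ denote positive constants that depend only on $\rho$. Euclidean spaces carry the standard Gaussian measure, and $\Phi$ is the normal distribution function. We write $T_\eta$ for the Gaussian noise operator with correlation $\eta$, and $\|f\|_\eta=\langle f,T_\eta f\rangle^{1/2}$ for $0<\eta<1$. For a unit vector $w$ we put $h_w(x)=\operatorname{sign}\langle w,x\rangle$.

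## 3 A connecting gadget

The gadget connects two distributions on $\pm1$ tables. In the first, all entries are independent. In the second, with probability more than one half, every row is constant, so that the column index is irrelevant.

### 3.1 Blocks and links

Let $\nu=\sqrt\rho$. Choose $\pi/4<\theta<\pi/2$ with $\sin\theta>\nu$, and let $p=\cos^2\theta<1/2$. Let $n$ be a sufficiently large integer depending only on $\rho$, and put
$$\varphi=\frac\theta n,\qquad r=\frac{\rho}{\cos\varphi},\qquad m_0=r\,\frac{\sin(\theta+\varphi)}{\sin\theta},\qquad m_1=r\,\frac{\cos(\theta+\varphi)}{\cos\theta}.$$
The gadget has *layers* $0,\dots,2n$, with the following parameters.

- For $0\le k\le n$: $\tau_k=\sin k\varphi$ and $q_k=0$.
- For $n\le k\le 2n$: $\tau_k=(2-k/n)\sin\theta$, and $q_k$ is given by $(1-q_k)(1-\tau_k^2)=p$.

Let $I$ and $J$ be nonempty finite sets of rows and columns. None of our constants will depend on them. A *block* of layer $k$ consists of the following independent bits:

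- two *side gates*, each open with probability $p$ and closed otherwise;
- a *main gate* $g$, closed with probability $q_k$ and open otherwise;
- uniform signs $a_i$, for $i\in I$;
- signs $\xi_{ij}$ of mean $\tau_k$, for $i\in I$ and $j\in J$.

The *table* of the block is $\omega_{ij}=a_i\xi_{ij}$ if $g$ is open, and $\omega_{ij}=a_i$ if $g$ is closed. In layer 0 the table is uniformly random. In layer $2n$ the main gate is open with probability $p$, and the table is then uniformly random; otherwise its rows are constant. Let $\Omega_k$ be the probability space of blocks of layer $k$. Let $N$ be the map that negates all the $a_i$, and hence negates the table.

A *link* $e$ is a coupling $(B,B')$ of blocks from two layers, together with a weight $\mu_e$. Every layer has a *noise loop*, in which $B'=B$ with probability $\rho$ and the blocks are otherwise independent. Its weight is a large constant $M$, chosen in Section 3.3.

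The other links are called *moving links*. They are the links $e_k$ from layer $k-1$ to layer $k$, for $1\le k\le2n$, each of weight 1, and a loop $e_*$ at layer $n$, of weight $1/2$.

Consider a moving link between layers with parameters $(q,\tau)$ and $(q',\tau')$. Write $\sigma=\sqrt{1-\tau^2}$ and $\sigma'=\sqrt{1-\tau'^2}$. With probability $1-\nu$ the two blocks are independent. Otherwise they are generated as follows.

1. The side gates of the two blocks are equal. Independently of them, the main gates $(g,g')$ are drawn from a distribution $P$.
2. The pairs $(a_i,a_i')$ are independent, with uniform marginals and correlation $\kappa_{gg'}\ge0$.
3. Given the above, the pairs $(\xi_{ij},\xi'_{ij})$ are independent, with means $\tau$ and $\tau'$. If a main gate is closed, $\xi_{ij}$ and $\xi'_{ij}$ are independent. If both are open, the conditional covariance of $\omega_{ij}$ and $\omega'_{ij}$ is a nonnegative function of $a_ia_i'$, whose average is a prescribed number $b$.

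Two signs with means $m,m'$ can have any covariance between $0$ and $1-|m-m'|-mm'$. Averaging over $a_ia_i'$ shows that step 3 is possible whenever
$$0\le b\le\big(1-\max(\tau,\tau')\big)\big(1+\kappa\min(\tau,\tau')\big),\qquad\text{where }\kappa=\kappa_{\rm open,open}.\tag{1}$$

In the links $e_1,\dots,e_n$ and $e_*$ both main gates are always open. For $e_1,\dots,e_n$ take $b=r\sigma\sigma'/\nu$ and $\kappa=r/\nu$, except that $\kappa=0$ for $e_1$. For $e_*$ take $b=m_1\sigma^2/\nu$ and $\kappa=m_0/\nu$. This last coupling is symmetric.

For $e_{n+1},\dots,e_{2n}$ we have $\tau>\tau'$. Let $\delta=q'-q$ and $\zeta=\delta\max(1,\nu/\tau)$. Take $b=\nu p/(1-q-\zeta)$, and use the following values.

| $(g,g')$ | $P(g,g')$ | $\kappa_{gg'}$ |
|---|---|---|
| open, closed | $\zeta$ | $\nu\delta/(\zeta\tau)$ |
| closed, open | $\zeta-\delta$ | $0$ |
| closed, closed | $q-\zeta+\delta$ | $\nu q/(q-\zeta+\delta)$, read as $\nu$ if $q=0$ |
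| open, open | $1-q-\zeta$ | $\nu(1-q')\tau'/\big((1-q-\zeta)\tau\big)$ |

Let $H_k$ be the space of functions of mean zero in $L^2(\Omega_k)$. A link $e$ from layer $k$ to layer $l$ defines an operator $K_e:H_l\to H_k$ by $\langle v,K_ev'\rangle=\mathbb E\,v(B)v'(B')$. It commutes with $N$. Its norm is at most $\nu$, because the blocks are independent with probability at least $1-\nu$.

Call $v$ *odd* if $v\circ N=-v$. Split the odd functions as $H_k^0\oplus H_k^1$, where $H_k^0$ consists of those that do not depend on $\xi$, and $H_k^1$ is its orthogonal complement.

**Lemma 4** *For $n$ large enough the links are well defined, and the following hold.*

*(a) Fix a column $j$ and a rule that selects a row as a function of the side gates. In every link, the entries so selected in $B$ and $B'$ have expected product $\rho$.*

*(b) The operator of a moving link maps $H^0$ to $H^0$ and $H^1$ to $H^1$. Its norms on these two spaces are at most $(0,r)$ for $e_1$, at most $(r,r)$ for $e_2,\dots,e_n$, at most $(m_0,m_1)$ for $e_*$, and at most $(\rho,\rho)$ for $e_{n+1},\dots,e_{2n}$.*

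**Proof:** We first check the parameters, with $o(1)$ referring to $n\to\infty$. In the second half of the gadget $1-q\ge p$ and $\delta=O(\tau/n)$, so $\zeta=O(1/n)$. If $\tau\ge\nu$ then $\zeta=\delta$. If $\tau<\nu$ then $q\ge1-p/(1-\nu^2)>0$. In both cases the entries of the table lie in $[0,1]$ for large $n$, and the marginals of $P$ are correct. In the first half, $r,m_0,m_1$ all equal $\rho+o(1)$.

In every moving link we have, uniformly,
$$b=\nu(1-\tau^2)+o(1),\qquad \kappa\min(\tau,\tau')=\nu\tau+o(1).$$
Since $(1-\tau)(1+\nu\tau)-\nu(1-\tau^2)=(1-\tau)(1-\nu)$ is bounded away from zero, (1) holds.

For the second half, let $\tau_g$ be $\tau$ if $g$ is open and $1$ if $g$ is closed, and define $\tau'_{g'}$ likewise. Put $C_{gg'}=\nu P(g,g')\kappa_{gg'}\tau_g\tau'_{g'}$. In the order of the table these numbers are
$$\rho\delta,\qquad 0,\qquad \rho q,\qquad \rho(1-q')\tau'^2 .$$
As $\delta=(1-q)\tau^2-(1-q')\tau'^2$, we obtain
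$$\sum_{g'}C_{gg'}=\rho\Pr[g]\,\tau_g^2,\qquad \sum_gC_{gg'}=\rho\Pr[g']\,\tau_{g'}'^2.\tag{2}$$

(a) This is clear for noise loops. In a moving link, independent blocks contribute zero, and otherwise the same row is selected in both blocks. For $e_1,\dots,e_n$ the expected product is $r\tau\tau'+r\sigma\sigma'=r\cos\varphi=\rho$. For $e_*$ it is $m_0\sin^2\theta+m_1\cos^2\theta=\rho$. In the second half, by (2), it is
$$\sum C_{gg'}+\nu P({\rm open,open})\,b=\rho(1-p)+\rho p=\rho.$$

(b) Given the gates and row signs of both blocks, the $\xi_{ij}$ of each block retain their original distribution. Hence there is no correlation between $H^0$ in one block and $H^1$ in the other.

For functions $v,v'$ of the two blocks, write $n_g^2=\mathbb E[v^2\mid g]$, and define $n'_{g'}$ likewise. If $v,v'$ lie in $H^0$, they have no constant term as functions of the row signs. Therefore
$$\mathbb E\,vv'\le\nu\sum P(g,g')\kappa_{gg'}n_gn'_{g'}.$$
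This gives the claimed bounds in the first half. In the second half, $\kappa_{gg'}>0$ implies $\tau_g\tau'_{g'}>0$. Summing over such terms and using (2),
$$\mathbb E\,vv'\le\frac12\sum C_{gg'}\Big(\frac{n_g^2}{\tau_g^2}+\frac{n_{g'}'^2}{\tau_{g'}'^2}\Big)\le\frac\rho2\big(\|v\|^2+\|v'\|^2\big).$$

If $v\in H^1$, expand it as $\sum_{S\ne\emptyset}v_S\chi_S$. Here $\chi_S=\prod_{(i,j)\in S}a_i(\xi_{ij}-\tau)/\sigma$, and $v_S$ depends on the gates and row signs. Expand $v'$ in the same way. Only the case of two open main gates contributes, and then only the terms with equal sets $S$.

The conditional expectation of $\chi_S\chi'_S$ is a product of factors in $[0,1]$, and we bound it by one of them. That factor has mean $b/\sigma\sigma'$ and is a function of one product $a_ia_i'$, which is independent of $a$ and also independent of $a'$. By Cauchy–Schwarz, the norm on $H^1$ is at most
$$\frac{\nu P({\rm open,open})\,b}{\sigma\sigma'\sqrt{(1-q)(1-q')}}.$$
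This equals $r$, $m_1$ and $\rho$ in the respective cases. $\square$

### 3.2 Cuts by hyperplanes

Fix $R$. Let $\mathcal H_k$ be the direct sum of $R$ copies of $H_k$, with $K_e$ and $N$ acting on each copy. Choose an odd unit vector $w_k\in\mathcal H_k$ for every layer. For a moving link $e$ from $k$ to $l$, let $\rho_e=\langle w_k,K_ew_l\rangle$.

Such a link gives a *prediction* $K_ew_l$ at layer $k$ and a prediction $K_e^*w_k$ at layer $l$. The two predictions of $e_*$ coincide and are counted once. We group the predictions into *pairs* as follows. At each layer $1\le k\le n$, exactly two predictions come from $e_1,\dots,e_n,e_*$, and they form a pair. Every other prediction is paired with itself. The *defect* of a pair $(y,y')$ at layer $k$ is
$$d=|y+y'-2\rho w_k|+|\langle y,w_k\rangle-\rho|.$$

**Lemma 5** *For $n$ large enough and every choice of the $w_k$,*
$$\sum_{e\ {\rm moving}}\mu_e\big(\Gamma(\rho)-\Gamma(\rho_e)\big)\ \ge\ c\sum_{\rm pairs}d^2 .$$

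**Proof:** For a link in the second half, $\rho_e\le\rho$. Each of its predictions $y$ has $|y|\le\rho$, so $|y-\rho w_k|^2\le2\rho(\rho-\rho_e)$. As $\Gamma'\ge2/\pi$, this link pays for its own two defects.

From now on $e$ ranges over $e_1,\dots,e_n,e_*$, and $\mathcal D$ denotes their contribution to the left hand side. For $1\le k\le n$, define $\beta_k\in[0,\pi/2]$ so that the $H^0$ part of $w_k$ has norm $\sin\beta_k$. Put $\beta_0=0$. By Lemma 4(b), $\rho_e\le\bar\rho_e$, where
$$\bar\rho_{e_k}=r\cos(\beta_k-\beta_{k-1}),\qquad \bar\rho_{e_*}=X(\beta_n),\qquad X(x)=m_0\sin^2x+m_1\cos^2x .$$
At the point $\beta^*$ given by $\beta^*_k=k\varphi$, every $\bar\rho_e$ equals $\rho$. We claim that $F(\beta)=\sum\mu_e\arccos\bar\rho_e$ satisfies
$$F(\beta)\ge F(\beta^*)+c|\beta-\beta^*|^2.\tag{3}$$

The function $A(x)=\arccos(r\cos x)$ has second derivative $r(1-r^2)\cos x\,(1-r^2\cos^2x)^{-3/2}$, so it is strictly convex on $[-\pi/2,\pi/2]$. Thus, given $\beta_n=x$, the unique minimum of $F$ is at equal increments, where it takes the value $G(x)=nA(x/n)+\frac12\arccos X(x)$. Since $m_0-m_1=2r\sin\varphi/\sin2\theta$,
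$$G'(x)=\frac{r\sin(x/n)}{\sqrt{1-r^2\cos^2(x/n)}}-\frac{r\sin\varphi}{\sin2\theta}\cdot\frac{\sin2x}{\sqrt{1-X(x)^2}} .$$
In particular $G'(\theta)=0$. As $n\to\infty$, the function $nG'(x)/x$ converges in $C^1[0,\pi/2]$ to
$$\frac{\rho}{\sqrt{1-\rho^2}}\Big(1-\frac{\theta}{\sin2\theta}\cdot\frac{\sin2x}{x}\Big).$$
This limit is strictly increasing, and has a simple zero at $\theta$. So for large $n$ the function $G$ has its unique minimum at $\theta$, and $G''(\theta)>0$.

It follows that $\beta^*$ is the unique minimum of $F$. The Hessian there, in a direction $u$ with $u_0=0$, is
$$A''(\varphi)\sum_{k=1}^n(u_k-u_{k-1}-u_n/n)^2+G''(\theta)u_n^2,$$
which is positive definite. Compactness now gives (3). We fix $n$ from here on.

Since $\Gamma=1-\frac2\pi\arccos$, inequality (3) gives
$$\mathcal D\ge c|\beta-\beta^*|^2+\frac2\pi\sum\mu_e(\bar\rho_e-\rho_e).$$
Consequently $\sum(\rho_e-\rho)^2\le C\mathcal D$, which controls the second term of each defect. Taylor's formula for $\Gamma$ at $\rho$ then also gives $\sum\mu_e(\rho-\rho_e)\le C\mathcal D$.

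This last sum is the value at our unit vectors of the quadratic form
$$Q(w)=\frac\rho2|w_0|^2+\rho\sum_{k=1}^n|w_k|^2-\sum_{k=1}^n\langle w_{k-1},K_{e_k}w_k\rangle-\frac12\langle w_n,K_{e_*}w_n\rangle .$$
We check that $Q$ is nonnegative on all odd vectors, treating $H^0$ and $H^1$ separately. Put $t_k=\sin k\varphi$ in the first case and $t_k=\cos k\varphi$ in the second. The norm of $K_{e_*}$ is at most $rt_{n+1}/t_n$. The term of $e_k$ is at most
$$\frac r2\Big(\frac{t_k}{t_{k-1}}|w_{k-1}|^2+\frac{t_{k-1}}{t_k}|w_k|^2\Big),$$
except that the term of $e_1$ vanishes on $H^0$. Summing, and using $r(t_{k-1}+t_{k+1})=2\rho t_k$ and $r\cos\varphi=\rho$, gives $Q\ge0$.

So $Q(w)=\langle w,\mathcal Lw\rangle$ with $0\preceq\mathcal L\preceq2$, and hence $|\mathcal Lw|^2\le2Q(w)\le C\mathcal D$. The component of $2\mathcal Lw$ at a layer $1\le k\le n$ is $2\rho w_k-y-y'$, and at layer 0 it is $\rho w_0-y$. This controls the first term of each defect. $\square$

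### 3.3 Arbitrary cuts in Gaussian space

Let $f$ take values in $[-1,1]$ and let $w$ be a unit vector. We measure the distance between $f$ and $h_w$ by
$$\Delta(f,w)=\mathbb E\big[\,|f(x)-h_w(x)|\,\min(1,|\langle w,x\rangle|)\,\big].$$
The next two lemmas hold in every dimension and are proved in the appendix.

**Lemma 6** *Let $s=f-h_w$ and $\Delta=\Delta(f,w)$. If $|s'|\le|s|$ pointwise, then $\|s'\|_\nu^2\le C\Delta$. Moreover $\mathbb E|s(x)\langle v,x\rangle|\le C|v|\sqrt\Delta$ for every vector $v$.*

**Lemma 7** *If $\mathbb Ef=0$ and $\mathbb E[f(x)x]$ is a nonnegative multiple of $w$, then $\langle f,T_\rho f\rangle\le\Gamma(\rho)-c\,\Delta(f,w)$.*

Lemma 7 is a stable form of Borell's inequality [4]. We derive it from the stability theorem of Mossel and Neeman [19]. Eldan [10] proved a related estimate in terms of the center of mass, with a logarithmic loss. For our purposes the dependence on $\Delta$ must be linear.

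For a link $e$ from $k$ to $l$, let $X\in\mathcal H_k$ and $Y\in\mathcal H_l$ be standard and jointly Gaussian, with $\mathbb E\langle v,X\rangle\langle v',Y\rangle=\langle v,K_ev'\rangle$. Write $[f,f']_e=\mathbb Ef(X)f'(Y)$. Since $K_e/\nu$ is a contraction,
$$\big|[f,f']_e\big|\le\|f\|_\nu\|f'\|_\nu.\tag{4}$$

**Proposition 8** *If $M$ is large enough, depending only on $\rho$, then all measurable functions $f_k:\mathcal H_k\to[-1,1]$ satisfy*
$$-\sum_e\mu_e\,[f_k,f_l\circ N]_e\le\Gamma(\rho)\sum_e\mu_e,$$
*where $k$ and $l$ denote the ends of $e$.*

**Proof:** Split $f_k=f_k^-+f_k^+$ into its odd and even parts under $N$. Then
$$-[f_k,f_l\circ N]_e=[f_k^-,f_l^-]_e-[f_k^+,f_l^+]_e.$$
The function $f_k^-$ has mean zero, and $\mathbb E[f_k^-(x)x]$ is an odd vector. Let $w_k$ be its direction, or any odd unit vector if it vanishes. Put $s_k=f_k^--h_{w_k}$ and $\Delta_k=\Delta(f^-_k,w_k)$. Note that $|f_k^+|\le1-|f_k^-|\le|s_k|$.

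By Lemma 7 and the positivity of $T_\rho$, the noise loop of layer $k$ contributes at most $M(\Gamma(\rho)-c\Delta_k)$.

For a moving link, substitute $f^-=h_w+s$. The two hyperplanes contribute $\Gamma(\rho_e)$. By (4) and Lemma 6, the terms $[s_k,s_l]_e$ and $[f_k^+,f_l^+]_e$ are at most $C(\Delta_k+\Delta_l)$ in absolute value. There remains one cross term for each prediction $y$ at layer $k$, namely $\langle s_k,\Psi_y\rangle$, where
$$\Psi_y(x)=2\Phi(\langle\hat y,x\rangle)-1,\qquad \hat y=y/\sqrt{1-|y|^2}.$$
Each of these has total weight 1, including the one from $e_*$.

Consider a pair $(y,y')$ of defect $d$. We have $|y|,|y'|\le\nu$ and $\big||y|^2-|y'|^2\big|=|\langle y-y',y+y'\rangle|\le Cd$. Hence $\hat y+\hat y'=tw_k+v$ with $t>0$ and $|v|\le Cd$. By the mean value theorem,
$$\Psi_y(x)+\Psi_{y'}(x)=2\Phi(\langle\hat y,x\rangle)-2\Phi(-\langle\hat y',x\rangle)=\vartheta(x)\langle tw_k+v,x\rangle$$
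with $0\le\vartheta\le1$. Since $s_k(x)\langle w_k,x\rangle\le0$ everywhere, Lemma 6 gives
$$\langle s_k,\Psi_y+\Psi_{y'}\rangle\le Cd\sqrt{\Delta_k}.$$

Together with Lemma 5, this shows that the left hand side of the proposition exceeds the right hand side by at most
$$\sum_{\rm pairs}\big(-cd^2+Cd\sqrt{\Delta_k}\big)+(C-cM)\sum_k\Delta_k .$$
This is nonpositive when $M$ is large. $\square$

The pairing is what makes this argument work. Without it, moving the points near a hyperplane to their better side would improve the cut, as in the local improvement step of [11].

### 3.4 Cuts with low influences

For $\eta>0$, the *$\eta$-test* is the following experiment. Pick a link $e$, from $k$ to $l$, with probability proportional to $\mu_e$. Draw $R$ independent pairs of blocks from it. Resample each individual bit from its own distribution with probability $\eta$, independently. Call the results $\mathbf B\in\Omega_k^R$ and $\mathbf B'\in\Omega_l^R$. The *value* of functions $f_k:\Omega_k^R\to[-1,1]$ is $-\mathbb Ef_k(\mathbf B)f_l(N\mathbf B')$.

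Expand $f_k$ in the orthonormal basis of monomials in the individual bits. For $z\in[R]$, let $\mathrm{Inf}_z^{\le d}(f_k)$ be the sum of the squared coefficients of the monomials of degree at most $d$ that involve block $z$. These influences are convex in $f_k$, and their sum over $z$ is at most $d$.

**Proposition 9** *For all $\epsilon,\eta>0$ there are $d$ and $\delta_0>0$, independent of $I$, $J$ and $R$, such that the following holds. If $\mathrm{Inf}_z^{\le d}(f_k)\le\delta_0$ for all $k$ and $z$, then the value of the $\eta$-test is at most $\Gamma(\rho)+\epsilon$.*

**Proof:** We use the invariance argument of [20], and repeat it to show that the size of a block plays no role. Apply the resampling operator to $f_k$, and let $P_k$ be the part of degree at most $d$ of the result. The discarded part has norm at most $(1-\eta)^d$.

The nonconstant monomials of a single block form an orthonormal basis of $H_k$, and $P_k$ is multilinear in the $R$ vectors of these monomials. Substitute a standard Gaussian vector of $\mathcal H_k$ for them, obtaining $\tilde P_k$. Different blocks are independent and second moments agree. So for every link, the expectation of $P_k\cdot(P_l\circ N)$ equals $[\tilde P_k,\tilde P_l\circ N]_e$.

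Now make this substitution one block at a time. At every stage, the part of the polynomial that involves the next block $z$ has squared norm at most $\mathrm{Inf}^{\le d}_z(f_k)$. It has degree at most $d$ in independent variables, each of which is Gaussian or is a bit whose two probabilities are at least $c$. By hypercontractivity, its third absolute moment is at most $C^d\,\mathrm{Inf}_z^{\le d}(f_k)^{3/2}$. Taylor's formula gives, for every smooth $\psi$,
$$|\mathbb E\psi(P_k)-\mathbb E\psi(\tilde P_k)|\le\|\psi'''\|_\infty\,C^d\,d\sqrt{\delta_0}.$$

The squared distance to $[-1,1]$ is a uniform limit of functions with bounded third derivative. So if $d$ is large and then $\delta_0$ is small, $\tilde P_k$ is arbitrarily close in $L^2$ to its truncation to $[-1,1]$. Apply Proposition 8 to the truncated functions. $\square$

## 4 The construction of hard expanders

A *unique game* is a bipartite multigraph with sides $U$ and $V$, and a permutation $\pi_{uv}$ of $[R]$ on each edge. A labeling $\ell$ satisfies the edge if $\ell(u)=\pi_{uv}(\ell(v))$. The value of the game is the largest fraction of edges that can be satisfied. The Unique Games Conjecture states that for every $\delta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\delta$ from value at most $\delta$. A random vertex of $U$ or $V$ always means the endpoint of a random edge.

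### 4.1 The graph

The construction has two parameters, a noise rate $\eta$ and a depth $L$. Let $\mathbb T$ be the 3-regular tree, with edges properly colored by $1,2,3$. Its color preserving automorphisms form the group $\mathbb Z_2*\mathbb Z_2*\mathbb Z_2$, which acts simply transitively on the nodes.

An *environment* assigns to each node $x$, independently, a random vertex $u_x\in U$ and three *gate functions* $[R]\to\{\text{open},\text{closed}\}$, one for each edge leaving $x$. Each value of each gate function is open with probability $p$, independently. A *transcript* in a rooted subtree is a connected set of nodes containing the root, with a label from $[R]$ on each of these nodes.

Fix a node $o$ and a color $\iota$, and let $o'$ be the neighbor of $o$ along that color. The *arm* at $o$ consists of the nodes on the $o$ side of the edge $oo'$ that are within distance $L$ of $o$. The arm at $o'$ is defined in the same way. We use the gadget with the following rows and columns.

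- $I$ is the set of transcripts in the arm at $o$, with the label of $o$ erased.
- $J$ is the set of transcripts in the arm at $o'$.

In $\mathbf B\in\Omega_k^R$, block $z$ corresponds to the label $z$ at $o$. Its main gate is the value at $z$ of the gate function from $o$ to $o'$. Its side gates are the values at $z$ of the other two gate functions of $o$. Thus the tables of $\mathbf B$ give one sign for each pair of transcripts in the two arms.

A *context* $Z$ specifies, for every node $x\ne o$ of the two arms, the vertex $u_x$ and the two gate functions that point away from the edge $oo'$. A *state* is a tuple $(\iota,k,Z,u,\mathbf B)$, where $u\in U$ plays the role of $u_o$ and $\mathbf B\in\Omega_k^R$.

The vertices of our graph $G$ are the states, with identifications in the two extreme layers.

- **Bridges ($k=0$).** Retain only the color, the game vertices and outward gate functions of both arms (including those at $o$), and the signs of the pairs of transcripts. Identify two bridges if they differ by the automorphism of $\mathbb T$ that exchanges $o$ and $o'$.
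- **Hubs ($k=2n$).** Retain only the game vertices and outward gate functions in the ball of radius $L$ around $o$, including all three gate functions at $o$, and the signs of the *admissible* transcripts in this ball. A transcript that labels $o$ by $z$ is admissible if it contains exactly those neighbors of $o$ whose gates are open at $z$. If it contains $o'$, its sign is the corresponding table entry of block $z$. Otherwise the main gate is closed, and its sign is the constant value of the corresponding row. The color $\iota$ is forgotten.

In a random bridge or hub, the retained signs are independent and uniform given the rest of the data. In particular, the distribution of a hub is the same for all three colors. Passing from a hub through a bridge to the next hub moves the pointer $o$ one step in the tree.

A random edge of $G$ is generated as follows. Choose a random color $\iota$, a random context $Z$, a random $v\in V$, and two independent random neighbors $u,u'$ of $v$. Run the $\eta$-test to obtain $k,l,\mathbf B,\mathbf B'$. Join the vertices represented by
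$$(\iota,k,Z,u,\pi_{uv}\mathbf B)\qquad\text{and}\qquad(\iota,l,Z,u',\pi_{u'v}N\mathbf B'),$$
in a random order. Here $\pi\mathbf B$ has block $B_z$ in position $\pi(z)$.

For fixed $R$, $L$ and $\eta$, the graph has polynomial size, and its nonzero weights are at least inverse polynomial. Every function on the vertices will also be viewed as a function on the states.

### 4.2 The spectral gap

**Lemma 10** *The spectral gap of $G$ is at least a positive constant that depends only on $\rho$. In particular it is independent of the game, $R$, $L$ and $\eta$.*

**Proof:** Let $f$ be a real function on the vertices, and let $\mathcal E$ be the expected squared difference of $f$ across a random edge. We must show that $\operatorname{Var}f\le C\mathcal E$. Recall that each link is chosen with probability at least $c$.

Fix $\iota,Z,v$. Let $\bar f_k$ and $W_k$ be the mean and variance of $f(\iota,k,Z,u,\pi_{uv}\mathbf B)$, over a random neighbor $u$ of $v$ and a random $\mathbf B$. Averaging this function over $u$ alone gives a function of $\mathbf B$ with mean $\bar f_k$ and variance at most $W_k$.

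On functions of mean zero, the operator of the noise loop has norm at most $\rho$, while $N$ and the resampling operator are contractions. So across the noise loop of layer $k$, the expected product of the two values of $f$ is at most $\bar f_k^2+\rho W_k$. The expected squared difference is therefore at least $2(1-\rho)W_k$, and it follows that $\mathbb EW_k\le C\mathcal E$.

Jensen's inequality on the link $e_k$ gives $\mathbb E(\bar f_{k-1}-\bar f_k)^2\le C\mathcal E$. By the triangle inequality, for all layers $k,l$,
$$\mathbb E\big(f(\iota,k,Z,u,\mathbf B)-f(\iota,l,Z,u,\mathbf B')\big)^2\le C\mathcal E.\tag{5}$$
This holds for every coupling of $\mathbf B\in\Omega_k^R$ and $\mathbf B'\in\Omega_l^R$ that is independent of $(\iota,Z,u)$. In particular it suffices to bound the variance of $f$ on a random hub.

Draw an environment on all of $\mathbb T$. Independently for each node, draw uniform signs for the transcripts in the ball around it. Independently for each edge, draw uniform signs for the pairs of transcripts in its two arms. This determines a hub at every node and a bridge at every edge. Let $F_x$ be the value of $f$ on the hub at $x$.

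By (5), $F_o$ is within $\sqrt{C\mathcal E}$ in $L^2$ of the value of $f$ on the bridge at $oo'$. By the identification of bridges, so is $F_{o'}$. Hence
$$\mathbb E(F_o-F_{o'})^2\le C\mathcal E\quad\text{for each of the three neighbors } o'.\tag{6}$$

Now $(F_x)$ is an equivariant function of independent and identically distributed data on the nodes. For such a process, the average over the three neighbors of $\operatorname{Cov}(F_o,F_{o'})$ is at most $\frac{2\sqrt2}3\operatorname{Var}F_o$ (see [18]).

For completeness, here is the reason. Identify the nodes with the elements of the group, and let $n(S)$ be the norm of the Efron–Stein component of $F_o$ on a finite set $S$ of nodes. The covariance along a generator $g$ is at most
$$\sum_{S\neq\emptyset}n(S)n(gS)=\sum_{S\ni o}\frac1{|S|}\sum_x n(xS)\,n(gxS).$$
Average over $g$, and apply to each function $x\mapsto n(xS)$ Kesten's theorem [14] that the random walk on $\mathbb T$ has norm $2\sqrt2/3$.

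Since $2\sqrt2/3<1$, inequality (6) gives $\operatorname{Var}F_o\le C\mathcal E$. $\square$

### 4.3 The maximum cut

**Lemma 11** *If the game has value at least $1-\delta$, then $\mathrm{opt}(G)\ge\frac{1+\rho}2-2\delta-10\eta-2(2p)^L$.*

**Proof:** Let $\ell$ be an optimal labeling, and give each node $x$ the label $\ell(u_x)$. To *explore* from a node is to follow outward edges, leaving a node $x$ along an edge exactly when its gate function is open at the label of $x$.

Given a state, explore the arm at $o$ from $o$ and the arm at $o'$ from $o'$. This yields a row and a column. Assign to the state the corresponding entry of the table of block $\ell(u)$. This rule is well defined on bridges, and we use it for all vertices other than hubs. To a hub we assign the sign of the admissible transcript obtained by exploring its ball from $o$.

For a state of layer $2n$ the two rules agree, unless the exploration from $o'$ reaches distance $L$ from $o'$. This has probability at most $(2p)^L$.

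Consider a random edge of $G$. With probability at least $1-2\delta$, the labeling satisfies both $uv$ and $u'v$. In this case both endpoints read the block that had index $\ell(v)$ in the test. They read the same column, and they select the row by the same function of the side gates. By Lemma 4(a) and the negation $N$, the two signs would differ with probability $(1+\rho)/2$ if there were no resampling. Each sign is determined by five bits (three gates, one $a_i$ and one $\xi_{ij}$), so resampling costs at most $10\eta$. $\square$

**Lemma 12** *For all $\epsilon,\eta>0$ there is a $\delta>0$, independent of $R$ and $L$, such that if the game has value at most $\delta$ then $\mathrm{opt}(G)\le\frac{1+\Gamma(\rho)}2+\epsilon$.*

**Proof:** The decoding is that of [16]. Suppose that a function $f$ with values in $[-1,1]$ achieves more. For fixed $\iota,Z,v$, let $f_k(\mathbf B)$ be the average of $f(\iota,k,Z,u,\pi_{uv}\mathbf B)$ over the neighbors $u$ of $v$.

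The average value of these functions in the $\eta$-test exceeds $\Gamma(\rho)+2\epsilon$. So for at least an $\epsilon$ fraction of the triples $(\iota,Z,v)$ it exceeds $\Gamma(\rho)+\epsilon$, and Proposition 9 gives a layer and a block of influence more than $\delta_0$. Since $(\iota,Z)$ is independent of $v$, we can fix $\iota$, $Z$ and $k$ so that for an $\epsilon/(2n+1)$ fraction of the $v$ there is a $z_v$ with $\mathrm{Inf}^{\le d}_{z_v}(f_k)>\delta_0$. Label such a vertex $v$ by $z_v$.

By convexity, for at least a $\delta_0/2$ fraction of its neighbors $u$, the block $\pi_{uv}(z_v)$ has influence at least $\delta_0/2$ in $f(\iota,k,Z,u,\cdot)$. Each $u$ has at most $2d/\delta_0$ blocks with such influence. Label it by one of them at random. The expected fraction of satisfied edges is at least $\epsilon\delta_0^2/(4d(2n+1))$, and any smaller $\delta$ will do. $\square$

The last ingredient is routine and is proved in the appendix.

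**Lemma 13** *For every $\epsilon>0$ there are a $D$ and a polynomial time algorithm that turns a weighted graph, whose nonzero weights are at least inverse polynomial, into a simple $D$-regular graph. The value opt changes by at most $\epsilon$, and $\max(\lambda_2,0)$ increases by at most $\epsilon$. Every new vertex is a copy of an old one, and giving each copy the vector of its original changes the value of a vector solution by at most $\epsilon$.*

**Proof of Theorem 1:** Let $2\gamma\le1$ be the lower bound of Lemma 10. Given $\epsilon$, choose $\eta$ and $L$ so that $10\eta+2(2p)^L\le\epsilon/4$. This is possible because $p<1/2$. Choose $\delta\le\epsilon/8$ by Lemma 12, applied with $\epsilon/2$. Take $R$ from the Unique Games Conjecture for this $\delta$. Construct $G$, and apply Lemma 13 with error $\min(\epsilon/2,\gamma)$. Lemmas 10, 11 and 12 give the theorem. $\square$

### 4.4 Adding valid constraints

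We use the following theorem of Raghavendra and Steurer [23], stated for the bipartite double cover of their instance. For every $\delta>0$ and every $k\ge3$ there is a unique game of value at most $\delta$, together with the following objects.

- For each set of at most $k$ vertices there is a distribution on its labelings. These distributions agree on common subsets, and under them a random edge is satisfied with probability at least $1-\delta$.
- There are vectors $b_{u,z}$ and a unit vector $b_0$ with $\langle b_{u,z},b_{u',z'}\rangle=\Pr[\ell(u)=z,\ \ell(u')=z']$ and $\langle b_{u,z},b_0\rangle=\Pr[\ell(u)=z]$.

**Proof of Theorem 2:** Choose $\eta,L,\delta$ as in the proof of Theorem 1. Construct $G$ from the disjoint union of $m$ copies of this game, with $m$ large. The union still has value at most $\delta$, so Lemmas 10 and 12 apply.

A vertex $X$ of $G$ mentions at most $2^{L+2}$ game vertices. The rule of Lemma 11 assigns it a sign $F_X$, which is a function of their labels. Suppose these game vertices lie in distinct copies. Then let
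$$v_X=\sum_{\text{labels}}F_X(\text{labels})\bigotimes_{j=1}^m b^{(j)},$$
where $b^{(j)}=b_{u,z}$ if $X$ mentions the vertex $u$ of copy $j$ and its label is $z$, and $b^{(j)}=b_0$ if $X$ mentions no vertex of copy $j$. For all other $X$, redefine $F_X=1$ and put $v_X=b_0^{\otimes m}$.

For any $k$ vertices of $G$, the functions $F_X$ involve at most $k$ game vertices from each copy. Label these by the local distributions, independently in different copies. Then $\langle v_X,v_Y\rangle=\mathbb E\,F_XF_Y$. So the $v_X$ are unit vectors that satisfy all valid constraints on $k$ vertices.

In a random edge of $G$, the vertices $u,u',v$ lie in one copy. With probability $1-O(4^L/m)$, the vertices of the context lie in distinct other copies. Condition on all these game vertices and draw their labels from the local distributions, independently of the gates and signs. The computation in Lemma 11 then applies unchanged, and gives the same lower bound on the value of the vector solution, less $O(4^L/m)$. Take $m$ large and apply Lemma 13. $\square$

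## 5 Graphs with a large spectral gap

**Proof of Theorem 3:** We may assume that $\lambda\ge0$. Fix $\sqrt\lambda<\tau<\rho^*$. Let $A$ be the random walk operator, and let $W$ be the span of its eigenfunctions with eigenvalue at most $-\tau$. Norms are taken with respect to the uniform probability measure on the vertices.

Theorem 1.7 of [8] states that for $\tau'<\tau^2$, the number of eigenvalues that are at most $-\tau$ is at most $\big(\frac{1-\tau'}{\tau^2-\tau'}\big)^2$ times the number of eigenvalues that are at least $\tau'$. Taking $\lambda<\tau'<\tau^2$ shows that $\dim W$ is bounded by a constant.

The algorithm computes a vector solution $(v_x)$ within $\delta$ of optimal, and returns the best of the following cuts.

1. A random hyperplane cut.
2. A random hyperplane cut after an outward rotation [25], which multiplies the inner products of distinct vertices by $1-\eta$.
3. The signs of the functions in a fine net of the unit ball of $W$.

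We choose a small $\beta>0$, then $\eta$, and then $\delta$. Below, $o(1)$ refers to $\delta\to0$.

Suppose that the first cut has expected value less than $(\alpha+\delta)\mathrm{opt}$. Then $\mathrm{sdp}-\mathrm{opt}=O(\delta)$. The continuous nonnegative function $\frac1\pi\arccos t-\alpha\frac{1-t}2$ vanishes only at $t=-\rho^*$ and $t=1$, and its average over the inner products of the edges is $O(\delta)$. So all but an $o(1)$ fraction of the edges have inner product within $o(1)$ of one of these two values.

If at least a $\beta$ fraction of the edges are near 1, the outward rotation gains at least $\beta\sqrt{2\eta}/\pi-O(\eta)-o(1)$. For small $\eta$ and $\delta$, the second cut then achieves ratio $\alpha+\delta$. So we may assume that
$$\mathbb E\big(\langle v_x,v_y\rangle+\rho^*\big)^2\le4\beta+o(1).\tag{7}$$

By semidefinite duality there is a diagonal operator $\Lambda$ with $A+\Lambda\succeq0$ and $\mathbb E\Lambda_x=2\,\mathrm{sdp}-1$. Complementary slackness with an optimal solution gives $|\Lambda_x|\le1$. Any feasible solution $v$ whose value is within $O(\delta)$ of sdp satisfies
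$$\|(A+\Lambda)v\|^2\le2\langle v,(A+\Lambda)v\rangle=O(\delta).$$

Apply this to the computed solution. It shows that $\Lambda_x$ is within $o(1)$ in $L^2$ of $-\langle v_x,(Av)_x\rangle$, and so $\mathbb E(\Lambda_x-\rho^*)^2=O(\beta)+o(1)$ by (7). Apply it also to a maximum cut $\chi$. We obtain $\|(A+\rho^*)\chi\|^2=O(\beta)+o(1)$.

The distance of $\chi$ from $W$ is at most $\|(A+\rho^*)\chi\|/(\rho^*-\tau)$. Hence, for small $\beta$, one of the cuts of the third kind agrees with $\chi$ on 99% of the vertices. Its value is at least $\mathrm{opt}-0.02\ge0.96\,\mathrm{opt}$. $\square$

## 6 Conclusions

Assuming the Unique Games Conjecture and P$\ne$NP, the absence of cuts sparser than a certain absolute constant does not improve the worst case ratio for MAX CUT at all. For the semidefinite program with local valid constraints the same holds unconditionally. In this sense, finding sparse cuts does not help in finding dense ones.

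Let $\gamma^*$ be the supremum of the spectral gaps for which $\alpha$ remains the optimal ratio for randomized polynomial time algorithms on regular graphs. Assuming the conjecture and NP$\not\subseteq$BPP, Theorems 1 and 3 give
$$0<\gamma^*\le1-(\rho^*)^2<0.526.$$
Our lower bound is small, and we have not computed it. It would be interesting to determine $\gamma^*$.

Our proof also gives no reason for small sets to expand almost perfectly, so it does not settle the question for graphs with that stronger property. Finally, the gadget relies on the stability of halfspaces, and we do not know which other constraint satisfaction problems keep their exact approximation threshold on expanders.

## 7 Appendix – remaining proofs

### 7.1 Estimates in Gaussian space

Write $x=(t,x')$, where $t=\langle w,x\rangle$, and let $\mathbb E_t$ denote expectation over $t$ alone. Let $c_0=1/\sqrt{2\pi}$ be the maximum of the normal density. We use two elementary facts.

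First, suppose that $0\le u(t)\le2$ and that $u$ is supported on one side of the origin. Then
$$(\mathbb E_tu)^2\le4c_0\,\mathbb E_t[\,|t|u\,].\tag{8}$$
Indeed, among densities bounded by $2c_0$ with a given mass, the first moment is smallest for $2c_0$ times the indicator of an interval ending at 0.

Second, in one dimension $T_{\sqrt\eta}\,u=\mathbb E_t[u(t)k_t]$, where the functions $k_t\in L^2$ satisfy Mehler's formula
$$\langle k_t,k_{t'}\rangle=\frac1{\sqrt{1-\eta^2}}\exp\frac{2\eta tt'-\eta^2(t^2+t'^2)}{2(1-\eta^2)}.$$
For $\eta\in\{\rho,\nu\}$ and $|t|\le1$, this gives $\|k_t\|\le C$ and $\|k_t-k_0\|\le C|t|$.

**Proof of Lemma 6:** The part of $s$ on $|t|>1$ has squared $L^2$ norm at most $2\Delta$. Both claims follow for this part.

For the remaining part, let $\bar m(x')=\mathbb E_t[\,|s|1_{|t|\le1}]$. By (8), applied on each side of the origin, $\|\bar m\|_2^2\le C\Delta$. Applying $T_{\sqrt\nu}$ to $s'1_{|t|\le1}$ in the variable $t$ gives a function of norm at most $C\|\bar m\|_2$, and applying it in $x'$ does not increase the norm. This proves the first claim.

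For the second claim, let $v'$ be the part of $v$ orthogonal to $w$. The region $|t|\le1$ contributes at most $\mathbb E\big[\bar m\,(|v|+|\langle v',x'\rangle|)\big]\le2|v|\|\bar m\|_2$. $\square$

**Proof of Lemma 7:** We use Corollary 1.9 of [19] in the following form. If $f$ has values in $[-1,1]$ and mean zero, and $\langle f,T_\rho f\rangle\ge\Gamma(\rho)-\delta$, then $f$ is close in $L^1$ to the $\pm1$ indicator of a halfspace. The error tends to zero with $\delta$, uniformly in the dimension.

Suppose the lemma fails. Then there is a sequence of functions $f$, in arbitrary dimensions, with $\Delta>0$ and
$$\Gamma(\rho)-\langle f,T_\rho f\rangle\le o(\Delta).\tag{9}$$
By the quoted result and since $\mathbb Ef=0$, we have $\|f-h_{w'}\|_2\to0$ for some unit vectors $w'$. So $\mathbb E[f(x)x]-\sqrt{2/\pi}\,w'\to0$. It follows that $w-w'\to0$, and hence $\Delta\to0$.

Let $s=f-h_w$ and $\sigma=\sqrt{1-\rho^2}$, and let $\psi=T_\rho h_w=2\Phi(\rho t/\sigma)-1$. Since $s$ and $\psi$ have opposite signs,
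$$\Gamma(\rho)-\langle f,T_\rho f\rangle=\Lambda-\|s\|_\rho^2,\qquad\text{where }\ \Lambda=2\,\mathbb E|s\psi|\ge c\Delta.\tag{10}$$

Fix a small $\zeta>0$, and write $s=s_1+s_2$ with $s_1=s1_{|t|\le\zeta}$. We have $|s_2|\le2$ and $\mathbb E|s_2|\le\Delta/\zeta$. By Gaussian hypercontractivity [5],
$$\|s_2\|_\rho\le\big(\mathbb E|s_2|^{1+\rho}\big)^{1/(1+\rho)}\le2(\Delta/\zeta)^{1/(1+\rho)}=o(\sqrt\Delta).$$

Let $m(x')=\mathbb E_ts_1$. The two sides of the origin contribute to $m$ with opposite signs, so (8) gives $m^2\le4c_0\mathbb E_t|ts_1|$. For $|t|\le\zeta$ we have $|\psi|\ge(1-C\zeta)\,2c_0\rho|t|/\sigma$. Therefore
$$\Lambda\ge(1-C\zeta)\frac\rho\sigma\|m\|_2^2.\tag{11}$$

By the assumptions on $f$, the function $m+\mathbb E_ts_2=\mathbb E_tf$ has no Hermite components of degree 0 or 1. The part of $\mathbb E_ts_2$ of degree at most 1 has norm at most $C\|s_2\|_\rho=o(\sqrt\Delta)$, and hence so does that of $m$. Thus
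$$\|m\|_\rho\le\rho\|m\|_2+o(\sqrt\Delta).$$

Finally, compute $T_{\sqrt\rho}\,s_1$ with $k_t$ replaced by $k_0$. The result is $k_0\otimes T_{\sqrt\rho}\,m$, and the error has norm at most $C\zeta\|\bar m\|_2\le C\zeta\sqrt\Delta$. As $\|k_0\|^2=1/\sigma$, inequality (11) gives
$$\|s\|_\rho\le\frac{\rho}{\sqrt\sigma}\|m\|_2+(C\zeta+o(1))\sqrt\Delta\le\big(\sqrt\rho+C\zeta+o(1)\big)\sqrt\Lambda .$$
For small enough $\zeta$, this and (10) contradict (9). $\square$

### 7.2 Regular graphs

**Proof of Lemma 13:** Let $\epsilon'$ be a small multiple of $\epsilon$. Scale the weights and round them to polynomially bounded integers $W_{xy}$, with relative error at most $\epsilon'$, so that all nonzero weights are at least $1/\epsilon'$. This changes cut values, values of vector solutions and the spectral gap by $O(\epsilon')$.

Next we make the graph simple. Take a sufficiently large odd prime $q$ of polynomial size, larger than all the weights. Replace each vertex $x$ by the copies $(x,a)$, for $a\in\mathbb F_q^2$. For each unordered pair $\{x,y\}$, choose $W_{xy}$ lines through the origin. Join $(x,a)$ to $(y,b)$ if $a-b$ is a nonzero point on one of these lines. The corresponding Cayley graph on $\mathbb F_q^2$ has degree $W_{xy}(q-1)$, and its other eigenvalues are $q-W_{xy}$ and $-W_{xy}$. After normalization these are at most $\epsilon'$ in absolute value. The new graph is simple, and its degrees are large and even.

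Finally we apply the zig-zag construction [24]. The vertices are now the half-edges of the previous graph. On the half-edges at each vertex, place a simple $D_0$-regular graph whose nontrivial normalized eigenvalues are at most $\epsilon'$ in absolute value. For a suitable $D_0=D_0(\epsilon')$, such graphs can be constructed in polynomial time on every large enough even number of vertices [1]. An edge of the final graph consists of a step in such a graph, a move to the other half of the current edge, and another such step. The final graph is simple and $D_0^2$-regular.

In each of the last two steps, a random new edge projects to a random old edge. So cuts and vector solutions lift with the same value. Moreover, the new random walk operator is within $O(\epsilon')$ in norm of the operator that averages over copies, applies the old random walk, and lifts the result. Averaging preserves the range $[-1,1]$. Hence opt and $\max(\lambda_2,0)$ increase by at most $O(\epsilon')$. $\square$
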